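# Sub-Nyquist Stripmap SAR at the Landau Rate for All Scenes of Bounded Along-Track Density and Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how slowly a stripmap synthetic aperture radar (SAR) can sample, in the worst case over scenes, using quadrature compressive sampling with independent binary chipping sequences. We use a discrete model with Nyquist-rate chips, a sufficiently long aperture, a finite scene $T$ apertures long, and a group delay that is linear in Doppler up to a relative error $\theta$. A scene has density $\rho$ if, in every range cell, at most $\rho R$ of any $R$ consecutive pixels are occupied. At any compression ratio above $\rho+2\theta$, with high probability over the chips, a polynomial-time algorithm recovers every such scene whose nonzero amplitudes lie in a given range $[\mu,1]$. Above $2\rho+2\theta$, a second algorithm is stable for arbitrary amplitudes and for approximately sparse scenes. For large $T$ and small $\theta$, the sample counts approach one and two per target of the densest scenes, and both counts are optimal. With short periodic chipping sequences, the noise amplification is independent of the number of pixels, although our bound is exponential in $TR$.

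**Keywords:** synthetic aperture radar; compressive sampling; Landau rate; uniform recovery; Blaschke–Potapov product

## 1. Introduction

The raw data of a SAR far outnumber the degrees of freedom of a scene made of ships or islands. Sub-Nyquist receivers try to remove this excess before digitization. Yang, Chen, Chen and Xi [1] use quadrature compressive sampling (QuadCS) [2]: each echo is multiplied by a binary chipping sequence, filtered and sampled slowly, and a new sequence is drawn for each pulse. A scene $x$ with $N$ pixels then produces $M$ samples

$$y^{cs}=Ax+n,\qquad A=\operatorname{diag}(\Phi_l)\,D, \tag{1}$$

where $D$ generates the Nyquist-rate echoes, $\Phi_l$ samples pulse $l$, and $n$ is noise. The goal of [1] is stable imaging of all sparse scenes at a low rate, and its question is how much independent chips help.

Guarantees for such samplers usually rest on the restricted isometry property (RIP). For $s$ targets, the bound in [1] asks for order $s^2\log(N/s)$ samples. Order $s\log^6N$ suffices for the random demodulator [3], and $s\log^2s\log^2N$ for independent sub-Gaussian blocks with an incoherent basis [4]. All these bounds exceed $N$ when a fixed fraction of a large scene is occupied. For subsampled unitary matrices, a recent result reaches $s\le cM$ with a small constant $c$ on random supports [5].

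Sampling theory suggests much more. The Landau rate [6] corresponds to one sample per target, and blind recovery of all signals costs twice that [7]. Spatial coupling reaches one sample per target efficiently [8,9], but its proof needs specially designed Gaussian matrices and the distribution of the signal, and it is not uniform over signals. For physically realizable versions, the evidence in [10,11] is numerical.

We show that the receiver of [1] reaches both limits, uniformly over scenes of bounded along-track density $\rho$. Let $\alpha$ be the compression ratio. For a finite scene and a long aperture with relative delay error $\theta$, we prove the following.

- If $\alpha>\rho+2\theta$, then $A$ is bounded below on all such scenes (Theorem 1). If their dynamic range is also bounded, a polynomial-time algorithm identifies every support (Theorem 2). This is below the usual barrier of two samples per target for uniform recovery.
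- If $\alpha>2\rho+2\theta$, recovery is stable for arbitrary amplitudes and under model mismatch (Theorem 3).
- The thresholds $\rho$ and $2\rho$ are optimal. Without range migration, equal chipping sequences fail at every $\alpha<1$ (Theorem 4).

Our scene class is smaller than the set of all $s$-sparse vectors, and our stability constants are large. The results concern the sampling rate, and they do not assert a near-isometry.

The mechanism has two parts. The moving beam shows each target at low Doppler first, so the new part of the echo occupies a narrow Doppler band once the older targets are known. Independent chips determine any echo whose Doppler band is narrower than $\alpha$. This second fact, Lemma 1, is the main new tool. We prove it by showing that the logarithm of a random Blaschke–Potapov product concentrates at a multiple of the identity.

Several ingredients are borrowed. Decoding as a wave that starts from a known boundary is the idea of spatial coupling [8,9]. Chirps were used in compressive sensing, to reduce coherence, in [12], and redundancy across channels was exploited by block-diagonal sketches in [13]. Lemma 2 is a quantitative form of Beurling's interpolation theorem, of the kind used in super-resolution [14]. The extrapolation in Appendix A.4 is Carleman's method [15].

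Sections 2 and 3 set up the radar and the sampler, and Section 4 describes the algorithms. Section 5 states the guarantees and Section 6 the lower bounds. Section 7 concludes, and Appendix A contains the proofs.

### Notation

For a sequence $u=(u_k)_{k\in\mathbb Z}$ of vectors, $\hat u(f)=\sum_ku_ke^{-2\pi ikf}$ with $f\in\mathbb T=\mathbb R/\mathbb Z$. The Fourier multiplier with symbol $g$ is $[g]$, and $P_J=[1_J]$. The restriction of $u$ to $k<a$ is $u_{<a}$. Unmarked norms are Euclidean or operator norms. Positive constants $C,c,C_0,C_1,\dots$ depend only on the parameter $\varepsilon$ below, and $C,c$ may change from line to line.

## 2. SAR Imaging and Sub-Nyquist SAR Model

### 2.1. SAR Imaging

The scene consists of lines $x_k\in\mathbb C^{N_r}$, $0\le k<K_a$, and vanishes elsewhere. Thus $N=N_rK_a$. The aperture lasts $W$ pulses, and $T=K_a/W\ge1$. The echo is

$$y=Dx=[U]x,\qquad \|U(f)\|\le1,$$

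where $U(f)$ is an $N_r\times N_r$ matrix for each Doppler frequency $f$.

**Assumption 1.** *There are $\theta\ge0$, $\Gamma\ge1$ and $0<\varepsilon<1/25$ such that $V(f)=e^{i\pi Wf^2}U(f)$ extends from $[\varepsilon,1-\varepsilon]$ to an invertible holomorphic function near the rectangle $\varepsilon\le\operatorname{Re}f\le1-\varepsilon$, $|\operatorname{Im}f|\le\varepsilon$, on which*

$$\|V(f)^{\pm1}\|\le\Gamma e^{2\pi\theta W|\operatorname{Im}f|}. \tag{2}$$

In words, Doppler $f$ of line $k$ arrives at pulse $k+Wf$, give or take $\theta W$.

The chirp scaling model [1, Eq. (31)], taken without azimuth wrap-around, writes $U(f)$ as a product of three diagonal phase matrices and two Fourier matrices. Normalize the Doppler and slow-time axes and remove the common quadratic phase. If the three remaining phases are analytic on the rectangle, with derivative bounds summing to at most $2\pi\theta W$, then (2) holds with $\Gamma=1$. Hence range migration over many cells is allowed, provided that their number is small compared with $W$. A nonvanishing analytic antenna taper can be included through $\Gamma$.

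### 2.2. Sub-Nyquist SAR

We record the $N_a=K_a+2W$ pulses $-W\le l<K_a+W$, with $M_r=\alpha N_r$ samples each, where $0<\alpha<1$. Hence

$$M=\alpha(1+2/T)N. \tag{3}$$

A set of integers is *$\rho$-sparse at scale $R$* if any $R$ consecutive integers contain at most $\rho R$ of its points. Let $\mathcal X_\rho$ be the set of scenes whose support in each range cell is $\rho$-sparse at scale $R$. For $0<\mu<1$, let $\mathcal X_{\rho,\mu}$ consist of the scenes in $\mathcal X_\rho$ whose nonzero entries have modulus in $[\mu,1]$.

Supports in different range cells may be related in any way. Phases are arbitrary, and the scene may be chosen after the chips.

## 3. Quadrature Compressive Sampling with Independent Measurements

### 3.1. Sampling SAR Echoes

With one chip per Nyquist sample, QuadCS is, up to scaling and a unitary change of output coordinates,

$$\Phi_l=\Delta F\operatorname{diag}(p_l),\qquad p_l\in\{\pm1\}^{N_r}.$$

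Here $F$ is the unitary discrete Fourier transform (DFT), and $\Delta$ keeps $M_r$ consecutive bins. This is the circulant counterpart of the Toeplitz model [1, Eq. (22)], whose chips are faster. The matrix $\Pi_l=\Phi_l^*\Phi_l$ is an orthogonal projection, and $\|A\|\le1$.

We draw a $b\times q$ array of independent uniform signs, where $b$ divides $N_r$ and $\alpha b$ is an integer. The chips repeat this array with period $b$ in fast time and period $q$ in the pulse index $l\in\mathbb Z$. The choice $b=N_r$, $q=N_a$ gives the fully independent measurements of [1]. The choice $q=1$ gives equal chipping sequences.

### 3.2. Frequency-Domain Representation

Let $\nu$ run over the first $N_r/b$ bins of the passband. The spaces

$$\{t\mapsto e^{2\pi i\nu t/N_r}z(t):\ z\text{ has period }b\}$$

decompose $\mathbb C^{N_r}$ orthogonally. On each of them, the chips multiply $z$ by a column of the array, and the filter keeps the first $\alpha b$ DFT bins of $z$. In one fixed orthonormal basis, every $\Pi_l$ is therefore a direct sum of copies of the same sampler in dimension $b$. It suffices to analyze that dimension.

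## 4. Sparse Imaging Algorithms

### 4.1. Imaging by Decision Feedback

The first algorithm decides the support one line at a time. It treats all later lines as fully occupied. Let $e_{k,r}$ be the unit vector of pixel $(k,r)$.

**Algorithm 1.** For $k=0,\dots,K_a-1$:

1. Let $\mathcal U$ consist of the pixels already declared occupied and all pixels on lines $k,\dots,K_a-1$.
2. For each range cell $r$, find the vector $g$ of least norm with $\|(A^*g-e_{k,r})|_{\mathcal U}\|_1\le\mu/4$.
3. Declare $(k,r)$ occupied if $|g^*y^{cs}|>\mu/2$.

Return the least-squares solution $x^\#$ on the declared support.

### 4.2. Imaging by Local Fitting

Put

$$\rho_0=\alpha-2\theta-25\varepsilon,\qquad J=[4\varepsilon,\rho_0+7\varepsilon],\qquad J'=[5\varepsilon,\rho_0+6\varepsilon].$$

Let $\beta_d$ be the centered binomial distribution on $[-d,d]$, so that $\hat\beta_d(f)=\cos^{2d}\pi f$. The *window* of an interval $[a_1,a_2]$ is $\beta_{d_0}*1_{[a_1-d_0,a_2+d_0]}$, where $d_0=\lfloor\varepsilon W/2\rfloor$. It takes values in $[0,1]$, equals one on the interval, and vanishes at distance more than $\varepsilon W$ from it. Write $\omega_a$ for the window of $[0,a]$.

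Given $d$, the sequences $\pi_j=\beta_d*1_{[jd,(j+1)d)}$ sum to one, and each is supported on $3d$ consecutive integers.

**Algorithm 2.** The parameters are $\lambda$ and $d$. One *sweep* starts from a guess $x^0$, with $z^0=0$ and $a_m=\min(2m\varepsilon W,K_a)$. For $m=1,2,\dots$, until $a_m=K_a$:

1. Let $\tilde x$ minimize $\|Az-y^{cs}\|^2+\|z_{<a_{m-1}}-z^{m-1}\|^2+\lambda^2\|z-x^0\|^2$ over all scenes $z$.
2. In each range cell and for each $j$, let $v_j$ minimize $\|P_{J'}(v-\pi_j\omega_{a_m}\tilde x)\|$ over sequences $v$ with $\rho$-sparse support inside $\operatorname{supp}\pi_j$.
3. Let $z^m$ be the restriction of $\sum_jv_j$ to $0\le k<a_m$.

The last $z^m$ is the guess for the next sweep. The first guess is zero.

### 4.3. Complexity

We count arithmetic operations with $A$ given. Algorithm 1 solves $N$ second-order cone programs of size $O(N)$. Appendix A.4 supplies a feasible point with $\mu/8$ in place of $\mu/4$, and the proof tolerates a factor two in the norm. Standard convex optimization therefore gives polynomial time.

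A sweep of Algorithm 2 solves $O(T/\varepsilon)$ linear systems, and each local fit tries at most $2^{3d}$ supports.

## 5. Recovery Analysis

Throughout this section, Assumption 1 holds, $\rho_0>0$, and

$$\Lambda\ge\max\{2,\ R,\ \log\Gamma,\ \log(1/\mu),\ \log(bq)\},\qquad q\ge C_0\Lambda,\qquad W\ge C_0(T\Lambda+\log N), \tag{4}$$

where $C_0$ is sufficiently large. We write $G=e^{CT\Lambda}$ and $(\Pi v)_l=\Pi_lv_l$.

The first lemma is a sampling theorem at the critical density for vector-valued signals.

**Lemma 1.** *With probability at least $1-e^{-\Lambda}$ over the array of signs, every $v\in\ell^2(\mathbb Z;\mathbb C^{N_r})$ and every arc $I$ of length at most $\alpha-\varepsilon$ satisfy*

$$\|v\|\le e^{C\Lambda}\big(\|\Pi v\|+\|P_{\mathbb T\setminus I}v\|\big). \tag{5}$$

*The event depends only on the array and on $\alpha,\varepsilon,\Lambda$.*

**Lemma 2.** *Let $v\in\ell^2(\mathbb Z)$ have $\rho'$-sparse support at a scale $R'\le2\Lambda/\varepsilon$. For every arc $X$ of length at least $\rho'+\varepsilon$,*

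$$\|v\|\le e^{C\Lambda}\|P_Xv\|. \tag{6}$$

**Proof of both lemmas.** See Appendix A.1. □

The remaining statements hold simultaneously on the event of Lemma 1. The next one says that knowing the scene up to some line reveals a Doppler band of the following lines.

**Lemma 3.** *For every scene $u$, sparse or not, and every $a\in[0,K_a]$,*

$$\|P_J(\omega_au)\|\le e^{C\Lambda}\big(\|Au\|+\|u_{<a-2\varepsilon W}\|\big)+e^{-cW}\|u\|. \tag{7}$$

**Proof.** See Appendix A.2. □

**Theorem 1.** *If $\rho\le\rho_0$, then $G^{-1}\|u\|\le\|Au\|\le\|u\|$ for all $u\in\mathcal X_\rho$.*

**Proof.** See Appendix A.3. □

Theorem 1 permits recovery on any known support. The next theorem removes the need to know it, at no cost in rate.

**Theorem 2.** *Let $\rho\le\rho_0$. For every $x\in\mathcal X_{\rho,\mu}$ and every noise vector with $\|n\|\le1/G$, Algorithm 1 finds the support of $x$ exactly, and*

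$$\|x^\#-x\|\le G\|n\|.$$

*If instead $n$ has independent $\mathcal{CN}(0,\sigma^2)$ entries with $\sigma\le1/(G\sqrt{\log N})$, the same conclusions hold for each $x\in\mathcal X_{\rho,\mu}$ with probability at least $1-N^{-2}$ over the noise.*

**Proof.** See Appendix A.4. □

At twice the rate, we obtain an error bound of the kind sought in [1], with no condition on the amplitudes.

**Theorem 3.** *Let $2\rho\le\rho_0$. There are $\lambda>0$ and $d\le CT\Lambda$, depending only on $\varepsilon,T,\Lambda$, such that for every scene $x$ and every $n$, the output $x^\#$ of Algorithm 2 after $t$ sweeps satisfies*

$$\|x^\#-x\|\le G\big(\|n\|+\operatorname{dist}(x,\mathcal X_\rho)\big)+2^{-t}\|x\|.$$

*Each sweep costs $G\cdot\operatorname{poly}(N)$ operations.*

**Proof.** See Appendix A.5. □

For fully independent chips, fixed $T$, $R=O(\log N)$ and polynomially bounded $\Gamma/\mu$, we may take $\Lambda=O(\log N)$. Then $G$ is polynomial in $N$. Short periodic chips do better.

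**Corollary 1.** *Fix $\delta>0$, $\rho\in(0,1)$, $R$, $\mu$ and $\Gamma$. There are $\alpha,\varepsilon,\theta,T,C'>0$ and one fixed $b\times q$ array of signs with the following property. Whenever $b$ divides $N_r$, $K_a=TW$, $W\ge C'\log N$ and Assumption 1 holds, the conclusions of Theorem 2 hold with*

$$M\le(1+\delta)\rho N$$

*and with $G$ independent of $N$. If $\rho<1/2$, the same is true of Theorem 3 with $M\le(2+\delta)\rho N$.*

**Proof.** Choose a rational $\alpha$ slightly above $\rho$, or $2\rho$, and let $b$ be its denominator. Take $T$ large in (3), and take $\theta,\varepsilon$ small. Then take $\Lambda$ large and $q=\lceil C_0\Lambda\rceil$, and fix an array from the event of Lemma 1. □

## 6. Lower Bounds

**Theorem 4.** *Suppose that $\rho<1$, that $\rho R$ is a positive integer, and that $R$ divides $K_a$.*

*(a) No linear map with $M<\rho N$ rows is injective on $\mathcal X_{\rho,\mu}$.*

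*(b) If $\rho\le1/2$, no linear map with $M<2\rho N$ rows is injective on $\mathcal X_\rho$.*

*(c) If $U(f)$ is a scalar function times a constant matrix and $q<1/\alpha$, then $A$ is not injective on $\mathcal X_{\rho,\mu}$ for any choice of chips.*

*(d) Let $N\ge16$, and let $A$ be any matrix with $\|A\|\le1$. Under Gaussian noise with $\sigma^2\ge8/\log N$, every decoder misidentifies the support of some scene in $\mathcal X_{\rho,\mu}$ with probability at least $1/2$.*

**Proof.** See Appendix A.6. □

Thus both sample counts in Corollary 1 are optimal up to $\delta$. Its noise tolerance for support recovery is within a constant factor of what Nyquist sampling allows. Part (c) describes the diversity gain for this class when there is no range migration: equal chips require the full Nyquist rate, whereas independent chips need only a ratio above $\rho$.

## 7. Conclusions

For scenes of bounded along-track density in the model of Sections 2 and 3, QuadCS with independent chips approaches the optimal worst-case sample counts as $T$ grows and $\theta$ decreases. These are one sample per target of the densest scenes when the dynamic range is bounded, and two otherwise. A fixed finite array of signs suffices.

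The bound $G=e^{CT\Lambda}$ is far too large to predict practical performance, and we report no simulations. The proof uses the empty region before the first line, and the density condition excludes solid along-track features longer than $\rho R$. Replacing it by an area density, and reducing the dependence on $T$ and $R$, remain open here.

## Appendix A

The constant $C_0$ is fixed last. By (4), a factor $N^Ce^{CT\Lambda}$ can then be absorbed into $e^{-cW}$ by reducing $c$.

### Appendix A.1

Put $h=C_1\Lambda$ with $C_1$ large, $L=\lceil h/\varepsilon\rceil$, and $\Omega=\{\operatorname{Im}z>-h\}$. Let $H^\infty$ be the space of bounded holomorphic maps $\Omega\to\mathbb C^b$, with norm $\sup\|F(z)\|$. The functions

$$\zeta_l(z)=\frac{z-l}{z-l+2ih}$$

have modulus less than one in $\Omega$ and equal to one on its boundary. Fix an integer $l_0$, and set

$$\mathcal L=\{l:0<|l-l_0|\le L\},\qquad c_l=-\log|\zeta_l(l_0)|^2=\log\Big(1+\frac{4h^2}{(l-l_0)^2}\Big).$$

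We use the identity

$$\prod_{j\ge1}(1+4h^2/j^2)=\frac{\sinh2\pi h}{2\pi h}. \tag{A1}$$

The terms with $|l-l_0|>L$ sum to at most $8h^2/L$. This fact, and comparison of $\sum c_l^2$ with an integral, give

$$\Sigma:=\sum_{l\in\mathcal L}c_l\ge4\pi h-9\varepsilon h,\qquad \sum_{l\in\mathcal L}c_l^2\le C_*h, \tag{A2}$$

where $C_*$ is absolute.

**Step 1: factorization.** For arbitrary orthogonal projections $\Pi_l$ on $\mathbb C^b$, define

$$\mathcal K=\{F\in H^\infty:\ \Pi_lF(l)=0\text{ for all }l\in\mathcal L\}.$$

Then $\mathcal K=BH^\infty$, where $B$ is a product of factors $I-E_l+\zeta_lE_l$ and $E_l$ is an orthogonal projection with the rank of $\Pi_l$. This is Potapov's factorization [16].

To see it, suppose that the constraints imposed so far give $B'H^\infty$. At a new point $l$, the matrix $B'(l)$ is invertible. The new constraint on $F=B'H$ reads $E_lH(l)=0$, where $E_l$ projects onto the range of $B'(l)^*\Pi_l$. This holds exactly when $H\in(I-E_l+\zeta_lE_l)H^\infty$.

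The matrix $B$ is contractive in $\Omega$ and unitary on the boundary, so multiplication by $B$ preserves the $H^\infty$ norm. Hence $Q=B(l_0)B(l_0)^*$ is positive definite and satisfies

$$\xi^*Q\xi=\max\{|\xi^*F(l_0)|^2:\ F\in\mathcal K,\ \|F\|_\infty\le1\},\qquad \log\det Q=-\sum_{l\in\mathcal L}c_l\operatorname{rank}\Pi_l. \tag{A3}$$

In particular, $Q$ does not depend on the order of the factors.

**Step 2: a bound on $Q$ gives a sampling inequality.** Suppose that, for some $\gamma\le1$ and every $l_0$,

$$\|Q\|\le\exp(-4\pi\gamma h+10\varepsilon h). \tag{A4}$$

We show that (5) holds for arcs of length $\beta\le\gamma-\varepsilon$.

Modulation does not change $\|\Pi v\|$, so take $I=[0,\beta]$. First let $\hat v$ be supported in $I$. The function $v(z)=\int_0^\beta\hat v(f)e^{2\pi ifz}df$ belongs to $H^\infty$, and Plancherel's theorem gives

$$\int_{\mathbb R}\|v(t-ih)\|^2dt\le e^{4\pi\beta h}\|v\|^2.$$

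Define

$$Y(z)=\sum_{l\in\mathcal L}\Pi_lv_l\prod_{j\in\mathcal L\setminus\{l\}}\frac{\zeta_j(z)}{\zeta_j(l)}.$$

By (A1), $\|Y\|_\infty\le e^{2\pi h}\sum_{l\in\mathcal L}\|\Pi_lv_l\|$. Also $v-Y\in\mathcal K$, so $v-Y=BH$ with $\|H\|=\|v-Y\|$ on the boundary.

Let $\kappa(t)=h/(\pi(t^2+h^2))$ be the Poisson kernel. Since $\|H\|^2$ is bounded and subharmonic,

$$\|v_{l_0}\|\le\|Q\|^{1/2}\Big(\int\|v(t-ih)\|^2\kappa(t-l_0)\,dt\Big)^{1/2}+2\|Y\|_\infty.$$

Take the $\ell^2$ norm in $l_0$, and use $\sum_{l_0}\kappa(t-l_0)\le2$. This yields

$$\|v\|\le\sqrt2\,e^{-(2\pi-5)\varepsilon h}\|v\|+4Le^{2\pi h}\|\Pi v\|.$$

The first coefficient is at most $1/2$, so $\|v\|\le e^{C\Lambda}\|\Pi v\|$. For general $v$, apply this to $P_Iv$ and use $\|\Pi P_Iv\|\le\|\Pi v\|+\|P_{\mathbb T\setminus I}v\|$.

**Step 3: proof of Lemma 1.** By Section 3.2 we work in dimension $b$. Since $q\ge2L+1$, the projections $\Pi_l$, $l\in\mathcal L$, are independent.

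Let $\mathcal K^{(l)}$ and $Q^{(l)}$ be obtained by deleting constraint $l$. We have $\zeta_l\mathcal K^{(l)}\subset\mathcal K\subset\mathcal K^{(l)}$. By (A3),

$$e^{-c_l}Q^{(l)}\preceq Q\preceq Q^{(l)}.$$

The logarithm is operator monotone, so

$$\log Q^{(l)}-c_lI\preceq\log Q\preceq\log Q^{(l)}.$$

Consequently, changing the chips of pulse $l$ changes $\log Q$ by at most $c_l$ in operator norm.

We apply the matrix bounded differences inequality [17, Corollary 7.5]. It states that a Hermitian $b\times b$ function $Z$ of independent variables, which changes by at most $c_l$ in norm when variable $l$ changes, satisfies

$$\mathbb P\{\lambda_{\max}(Z-\mathbb EZ)\ge t\}\le b\exp\Big(-\frac{t^2}{8\sum_lc_l^2}\Big). \tag{A5}$$

It remains to compute $\mathbb E\log Q$. Conjugating all the $\Pi_l$ by one diagonal sign matrix preserves their joint law. So does conjugation by the cyclic shift, because the filter is circulant. By (A3), these operations conjugate $Q$ in the same way. Thus $\mathbb E\log Q$ commutes with all sign matrices and with the shift, and it is a multiple of the identity. Its trace is given by (A3), whence

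$$\mathbb E\log Q=-\alpha\Sigma\,I.$$

Take $Z=\log Q$ and $t=\varepsilon h$ in (A5). Only $l_0\bmod q$ matters. By (A2), inequality (A4) holds with $\gamma=\alpha$ for all $l_0$, except with probability

$$bq\exp\big(-\varepsilon^2h/(8C_*)\big)\le e^{-\Lambda}.$$

Step 2 completes the proof.

**Step 4: proof of Lemma 2.** Take $b=1$, and let $\Pi_l$ be zero on $S=\operatorname{supp}v$ and one elsewhere. On each side of $l_0$, divide $\mathcal L$ into consecutive blocks of $R'$ points, starting next to $l_0$.

The weights $c_l$ decrease with distance. The points of $S$ in any block after the first therefore carry at most $\rho'$ times the weight of the preceding block. Each first block has weight at most

$$R'\big(2+\log(1+4h^2/R'^2)\big)\le\varepsilon h/2,$$

because $C_1$ is large. Hence $\log Q\le-(1-\rho')\Sigma+\varepsilon h$, which gives (A4) with $\gamma=1-\rho'$. Apply Step 2 with $I=\mathbb T\setminus X$, noting that $\Pi v=0$. □

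### Appendix A.2

**Windows.** Each window $\omega$ below is supported on $O(K_a)$ integers. Thus

$$|\hat\omega(f)|\le CK_a\cos^{2d_0}(\pi\varepsilon)\le e^{-cW}$$

at distance at least $\varepsilon$ from zero. Suppose that $0\le\chi\le1$, and that $\chi\ge1-e^{-cW}$ on the $\varepsilon$-neighborhood of an arc $X$. Then

$$\|P_X(\omega v)\|\le\|\omega[\chi]v\|+e^{-cW}\|v\|. \tag{A6}$$

Indeed, $[1-\chi]v$ is exponentially small on that neighborhood. The rest of its spectrum reaches $X$ only through the tail of $\hat\omega$.

**Delays.** For $[f_1,f_2]\subset[3\varepsilon,1-3\varepsilon]$, define

$$\chi(f)=\sqrt W\int_{f_1-\varepsilon}^{f_2+\varepsilon}e^{-\pi W(f-s)^2}ds\qquad\text{on }[f_1-2\varepsilon,f_2+2\varepsilon],$$

and put $\chi=0$ elsewhere. Then $\chi\ge1-e^{-\pi\varepsilon^2W}$ on $[f_1,f_2]$, while $\chi\le e^{-\pi\varepsilon^2W}$ at the endpoints of its support. Let

$$h_t^\pm=\int\chi(f)U(f)^{\pm1}e^{2\pi ift}df,\qquad \mathcal T=[(f_1-\theta-3\varepsilon)W,\ (f_2+\theta+3\varepsilon)W].$$

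We claim that

$$\sum_{\pm t\notin\mathcal T}\|h_t^\pm\|^2\le e^{-cW}. \tag{A7}$$

By (2), the holomorphic extension of the integrand at $f+i\tau$ has norm at most

$$\Gamma\chi(f)\exp\big(\pi W\tau^2+2\pi\theta W|\tau|+2\pi\tau(\pm Wf-t)\big).$$

Suppose that $\pm t$ lies at distance $\Delta>0$ from $\mathcal T$. On the support of $\chi$, the quantity $\pm Wf-t$ then has constant sign and modulus at least $(\theta+\varepsilon)W+\Delta$. Shift the contour to $|\tau|=\varepsilon/2$, with $\tau$ of the opposite sign.

The horizontal side contributes at most $\Gamma e^{-3\pi\varepsilon^2W/4-\pi\varepsilon\Delta}$. Each vertical side contributes at most $\Gamma e^{-3\pi\varepsilon^2W/4}/(\varepsilon W+\Delta)$. Squaring and summing proves (A7).

By Cauchy–Schwarz, a block of $[\chi U^{\pm1}]$ with $O(K_a)$ output indices has norm at most $e^{-cW}$ if all its lags lie outside $\pm\mathcal T$. Here a lag is the output index minus the input index.

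**Proof of Lemma 3.** Let $y=Du$, so that $\|y\|\le\|u\|$. Let $\chi_1$ be the cutoff for $[3\varepsilon,\rho_0+8\varepsilon]$. By (A6),

$$\|P_J(\omega_au)\|\le\|\omega_a[\chi_1U^{-1}]y\|+e^{-cW}\|u\|.$$

For this cutoff, $\mathcal T=[-\theta W,(\rho_0+\theta+11\varepsilon)W]$. Since $\omega_a$ is supported in $[-\varepsilon W,a+\varepsilon W]$, only the pulses in

$$[-(\theta+\varepsilon)W,\ a+(\rho_0+\theta+12\varepsilon)W]$$

contribute more than $e^{-cW}\|u\|$. Let $\omega'$ be the window of this interval. As $\|[\chi_1U^{-1}]\|\le\Gamma$,

$$\|P_J(\omega_au)\|\le\Gamma\|\omega'y\|+e^{-cW}\|u\|. \tag{A8}$$

The window $\omega'$ is supported on recorded pulses, so $\|\Pi(\omega'y)\|\le\|Au\|$. Apply Lemma 1 with $I=[-4\varepsilon,\alpha-5\varepsilon]$. Then apply (A6) with the cutoff $\chi_2$ for $[\alpha-6\varepsilon,1-3\varepsilon]$. We obtain

$$\|\omega'y\|\le e^{C\Lambda}\big(\|Au\|+\|\omega'[\chi_2U]u\|\big)+e^{-cW}\|u\|. \tag{A9}$$

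For $\chi_2$, the interval $\mathcal T$ begins at

$$(\alpha-\theta-9\varepsilon)W=(\rho_0+\theta+16\varepsilon)W.$$

The lag from a line $k\ge a-2\varepsilon W$ to a pulse in the support of $\omega'$ is at most $(\rho_0+\theta+15\varepsilon)W$. These lines are therefore negligible, and

$$\|\omega'[\chi_2U]u\|\le\|u_{<a-2\varepsilon W}\|+e^{-cW}\|u\|.$$

Together with (A8) and (A9), this proves (7). □

### Appendix A.3

Let $0\le k_0\le K_a$, and let $u$ be any scene with $u_{<k_0}\in\mathcal X_{\rho_0}$. For $0\le a\le k_0-2\varepsilon W$, the sequence $\omega_au$ is supported before $k_0$. Lemma 2, applied in each range cell, gives

$$\|u_{<a}\|\le\|\omega_au\|\le e^{C\Lambda}\|P_J(\omega_au)\|.$$

Alternate this inequality with (7), starting at $k_0$ and moving back by $2\varepsilon W$ each time. After at most $T/(2\varepsilon)+1$ steps, no lines remain. Hence

$$\|P_J(\omega_{k_0}u)\|\le e^{CT\Lambda}\|Au\|+e^{-cW}\|u\|. \tag{A10}$$

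For $u\in\mathcal X_\rho$, take $k_0=K_a$, so that $\omega_{k_0}u=u$. Apply Lemma 2 once more and absorb the last term. This proves Theorem 1. □

### Appendix A.4

Fix a pixel $(k_0,r)$, and suppose that all earlier lines have been decided correctly. Let $S$ be the support of $x$ in range cell $r$ before $k_0$.

**Step 1: a band-limited test sequence.** We construct $\psi$ with spectrum in $J$ such that

$$\psi_{k_0}=1,\qquad\psi|_S=0,\qquad\sum_{k>k_0}|\psi_k|\le\frac\mu{16},\qquad\|\psi\|\le e^{C\Lambda}. \tag{A11}$$

The set $S\cup\{k_0\}$ is $(\rho_0+\varepsilon)$-sparse at scale $R\lceil1/\varepsilon\rceil$. Put $J_1=[4\varepsilon,\rho_0+6\varepsilon]$. By Lemma 2, the functional $P_{J_1}v\mapsto v_{k_0}$ has norm at most $e^{C\Lambda}$ when $v$ is supported on this set. Its Riesz representative $\psi'$ has spectrum in $J_1$ and satisfies

$$\psi'_{k_0}=1,\qquad\psi'|_S=0,\qquad\|\psi'\|\le e^{C\Lambda}.$$

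For $0<\eta\le1/2$, take the outer function $O$ on the unit disc with boundary modulus $\eta^{-(1-\varepsilon)/\varepsilon}$ on the arc $[0,\varepsilon]$ and $\eta$ elsewhere. Its logarithmic mean is zero, so we may normalize $O(0)=1$. The sequence $o$ with $\hat o(f)=O(e^{2\pi if})$ has $o_0=1$ and $o_k=0$ for $k>0$. It is within $\eta$ of $P_{[0,\varepsilon]}o$ in norm.

Normalize $P_{[0,\varepsilon]}o$ to equal one at zero, and shift it to $k_0$. The result $\psi''$ has spectrum in $[0,\varepsilon]$ and satisfies

$$\psi''_{k_0}=1,\qquad\Big(\sum_{k>k_0}|\psi''_k|^2\Big)^{1/2}\le2\eta,\qquad\|\psi''\|\le2\eta^{-1/\varepsilon}.$$

Take $\eta=\mu/(32\|\psi'\|)$. The pointwise product $\psi=\psi'\psi''$ has spectrum in $J_1+[0,\varepsilon]=J$, and Cauchy–Schwarz gives (A11).

**Step 2: feasibility.** Let $\phi$ equal $\omega_{k_0}\psi$ in range cell $r$ and zero in the other cells. For every $u$ supported on $\mathcal U$, inequality (A10) gives

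$$|\langle u,\phi\rangle|\le\|\psi\|\big(e^{CT\Lambda}\|Au\|+e^{-cW}\|u\|\big).$$

By the Hahn–Banach theorem, $\phi=A^*g_0+w$ on $\mathcal U$, where

$$\|g_0\|\le e^{CT\Lambda},\qquad\|w\|_1\le\sqrt N\,\|\psi\|e^{-cW}\le\mu/16.$$

By (A11), $\|(\phi-e_{k_0,r})|_{\mathcal U}\|_1\le\mu/16$. Thus $g_0$ satisfies the constraint of Algorithm 1 with $\mu/8$ in place of $\mu/4$. The vector $g$ chosen by the algorithm has $\|g\|\le e^{CT\Lambda}$.

**Step 3: decisions.** The scene is supported on $\mathcal U$ and has $\|x\|_\infty\le1$. Therefore

$$|g^*y^{cs}-x_{k_0,r}|\le\mu/4+|g^*n|.$$

The decision is correct whenever $|g^*n|<\mu/4$. For $\|n\|\le1/G$, with the constant in $G$ large enough, induction on $k_0$ proves exact support recovery.

For Gaussian noise, consider the $N$ vectors $g$ obtained when all earlier decisions are correct. They depend only on $A$, $\mu$ and the true support. Each satisfies

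$$\mathbb P\{|g^*n|\ge\mu/4\}=\exp\Big(-\frac{\mu^2}{16\sigma^2\|g\|^2}\Big)\le N^{-3}.$$

A union bound gives the stated probability. In both cases, Theorem 1 bounds the error of the final least-squares step. □

### Appendix A.5

First let $x\in\mathcal X_\rho$.

**Step 1: localization.** Put $\eta=d\cos^{2d}\pi\varepsilon$. Every $v\in\ell^2$ satisfies

$$\sum_j\|P_{J'}(\pi_jv)\|^2\le2\|P_Jv\|^2+2\eta^2\|v\|^2. \tag{A12}$$

For the component $P_Jv$, use $\sum_j\pi_j^2\le1$. For $w=v-P_Jv$ and $f\in J'$, the values $\widehat{\pi_jw}(f)$ are, up to phases, distinct Fourier coefficients of $s\mapsto\hat\pi_0(f-s)\hat w(s)$. Since $|\hat\pi_0(f-s)|\le\eta$ for $s\notin J$, Bessel's inequality bounds their squared sum by $\eta^2\|w\|^2$. Integration over $J'$ proves (A12).

**Step 2: one stage.** At stage $m$, write $u=\tilde x-x$, $\omega=\omega_{a_m}$, and

$$E_m=\|z^m-x_{<a_m}\|,\qquad\Xi=\|n\|+E_{m-1}+\lambda\|x-x^0\|.$$

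Comparing the quadratic objective at $\tilde x$ and at $x$ shows that $\|Au\|$, $\|u_{<a_{m-1}}\|$ and $\lambda\|u\|$ are each at most $2\Xi$.

In each range cell, $\pi_j\omega x$ is a competitor in the local fit. Its difference from $v_j$ is $2\rho$-sparse, and $J'$ has length $\rho_0+\varepsilon$. Lemma 2 gives

$$\|v_j-\pi_j\omega x\|\le e^{C\Lambda}\|P_{J'}(v_j-\pi_j\omega x)\|\le2e^{C\Lambda}\|P_{J'}(\pi_j\omega u)\|.$$

Each integer belongs to at most three of the supports. Summing, and using (A12) and (7), we find

$$E_m\le e^{C\Lambda}\big(\|Au\|+\|u_{<a_{m-1}}\|+(\eta+e^{-cW})\|u\|\big).$$

If $\eta+e^{-cW}\le\lambda$, then $E_m\le e^{C_2\Lambda}\Xi$, where $C_2$ does not depend on $\lambda$ or $d$.

**Step 3: contraction.** Since $E_0=0$, the error after a sweep is at most

$$e^{C_3T\Lambda}\big(\|n\|+\lambda\|x-x^0\|\big).$$

Choose $\lambda=e^{-C_3T\Lambda}/2$, and then $d=\lceil C_4T\Lambda\rceil$ so that $\eta\le\lambda/2$. Condition (4) ensures $e^{-cW}\le\lambda/2$. After $t$ sweeps, the error is at most $2e^{C_3T\Lambda}\|n\|+2^{-t}\|x\|$.

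For a general scene, let $x_*$ be a nearest point of $\mathcal X_\rho$. It is a restriction of $x$, so $\|x_*\|\le\|x\|$. Treat $A(x-x_*)$ as extra noise and use $\|A\|\le1$. The operation count follows from Section 4.3. □

### Appendix A.6

(a) The lines with $k\bmod R<\rho R$ form an admissible support of size $\rho N$. If $M<\rho N$, this support carries a nonzero null vector. Give all its pixels the value $(1+\mu)/2$, and add a small multiple of the null vector. Both scenes lie in $\mathcal X_{\rho,\mu}$ and have the same data.

(b) The lines with $k\bmod R<2\rho R$ carry a nonzero null vector. It is the difference of two distinct members of $\mathcal X_\rho$.

(c) Write $U(f)=w(f)U_0$ with $w$ scalar. Since $qM_r<N_r$, the matrices $\Phi_lU_0$ have a common nonzero null vector. Placed on one line of the scene, it produces no data. A single full line is an admissible support, so the perturbation in (a) applies.

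(d) Consider the $N$ scenes with one target of unit amplitude. The Kullback–Leibler divergence between any two of their data distributions is at most $2/\sigma^2$. Fano's inequality bounds the average error probability from below by

$$1-\frac{2/\sigma^2+\log2}{\log N}\ge\frac12.\qquad\square$$
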